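\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[top=3cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\err}{\bigl|H[q]-\widetilde H[q]\bigr|}
\newcommand{\pairs}{\sum_{k=1}^{K}\sum_{l\neq k}}

\title{\bf A Short Proof of the Error Bounds of Entropy Approximation\\ for Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The entropy of a Gaussian mixture is often replaced by the average entropy of its components plus the entropy of its weights. Furuya, Kusumoto, Taniguchi, Kanno, and Suetake bounded the resulting error from above and below in terms of the separation of the components. We give a self-contained proof of their theorem in about one page. The main step is to move two components to the point where the product of their densities is largest. This changes the product only by a constant factor, and the same point controls both of the separation ratios in the theorem. The upper bounds then need no splitting of the domain and no auxiliary parameter, and the only integral we evaluate is the total mass of a probability density. They also become stronger: the factor that grows exponentially with the dimension disappears.
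\end{abstract}

\section{Introduction}

Gaussian mixtures are a standard model for distributions with several modes, and their entropy is needed whenever they are used in variational inference or as the output of a communication channel. No closed formula for this entropy is available. If the components hardly overlap, however, one may treat them as though their supports were disjoint. This gives an explicit approximation (see \eqref{eq:approx}), used for example by \citet{gal}.

The main theorem of \citet[Theorem 4.2]{furuya} quantifies the error of this approximation for arbitrary weights, means, and covariance matrices. It consists of one lower bound and two upper bounds, one for each of two measures of separation. Most of its proof is spent on the upper bounds, where an overlap integral is cut into two parts that are estimated separately. Our aim is to show that this work can be replaced by one identity. The contributions are the following.

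\begin{itemize}
\item {\bf (Main result: A short proof)}
We prove all three bounds, with no additional assumption and no loss in the constants (Corollary~\ref{cor:original}). Both upper bounds come from expanding a quadratic polynomial at its minimum. For the lower bound we give a condensed form of the original argument. The whole proof is in Appendix~\ref{app:main} and quotes no earlier result.

\item {\bf (Dimension-free upper bound)}
The original upper bounds contain a parameter $s\in[0,1)$ in the exponent and a prefactor $2(1-s)^{-m/4}$, where $m$ is the dimension. The short proof gives them with $s=1$ in the exponent and prefactor $1$ (Theorem~\ref{thm:main}).

\item {\bf (Consequences)}
For random means, the error tends to zero in high dimensions at every scale $c>0$ (Corollary~\ref{cor:prob}). \citet{furuya} needed $c>1$ and asked whether this condition is optimal. Their separate theorem for equal covariance matrices also becomes a special case of the general one (Corollary~\ref{cor:common}).
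\end{itemize}

\section{Related work}

The approximation considered here is known to be an upper bound for the entropy \citep{vrins,huber}. Its error is the conditional entropy of the component label given the sample (see, e.g., \citet{kolchinsky,lee}). The idea of controlling such a conditional entropy by integrals of square roots of products of densities, the Bhattacharyya coefficients, goes back to \citet{renyi}; see also \citet{hellman}. \citet{melbourne} bound the same quantity for separated bi-Lipschitz images of a spherically symmetric log-concave distribution, with constants that depend on the dimension. Recently, \citet{lee} proposed another approximation, based on integrals of products of the component densities.

The closest work, and the only earlier proof of the theorem known to us, is that of \citet{furuya}. We keep their reduction to pairs of components, which uses $\log(1+x)\le\sqrt x$ and concavity, and their choice of the event on which the lower bound is obtained. The next closest is \citet{kolchinsky}, who give short proofs of two-sided bounds in terms of Bhattacharyya coefficients and Kullback--Leibler divergences. For unequal covariance matrices, each of their two bounds can be weaker than the corresponding bound of Furuya et al.\ (Remark~\ref{rem:KT}).

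The tools in our main step are classical. Completing the square in a product of Gaussian densities underlies the closed formula for their Bhattacharyya coefficient \citep{kailath}, and minimizing a weighted sum of two quadratic forms is the basis of the overlap test for ellipsoids of \citet{perram}. Our observation is that one minimizer serves both purposes, and that neither this point nor the Bhattacharyya coefficient has to be computed (Remark~\ref{rem:compare}).

\section{Entropy approximation for Gaussian mixtures}

For a positive definite matrix $\Sigma\in\mathbb R^{m\times m}$, we write $|\Sigma|$ for its determinant and $\|u\|_\Sigma\coloneqq|\Sigma^{-1/2}u|$ for the associated norm on $\mathbb R^m$. The Gaussian density is
\[
\mathcal N(x\,|\,\mu,\Sigma)=(2\pi)^{-\frac m2}|\Sigma|^{-\frac12}\exp\Bigl(-\frac12\|x-\mu\|_\Sigma^2\Bigr).
\]
Fix means $\mu_k\in\mathbb R^m$, positive definite matrices $\Sigma_k$, and weights $\pi_k>0$ with sum one, for $k=1,\dots,K$. We set
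\[
Q_k(x)\coloneqq\|x-\mu_k\|_{\Sigma_k}^2,\qquad
p_k(x)\coloneqq\mathcal N(x\,|\,\mu_k,\Sigma_k),\qquad
q\coloneqq\sum_{k=1}^K\pi_kp_k .
\]
All integrals are over $\mathbb R^m$ with respect to Lebesgue measure. The entropy $H[q]\coloneqq-\int q\log q$ is approximated by
\begin{equation}\label{eq:approx}
\widetilde H[q]\coloneqq-\sum_{k=1}^K\int\pi_kp_k\log(\pi_kp_k)
=\frac m2\log(2\pi e)+\frac12\sum_{k=1}^K\pi_k\log|\Sigma_k|-\sum_{k=1}^K\pi_k\log\pi_k .
\end{equation}
These integrals converge absolutely, because the logarithms grow at most quadratically. Subtracting one definition from the other and noting that $q\ge\pi_kp_k$, we get
\begin{equation}\label{eq:error}
\err=\widetilde H[q]-H[q]=\sum_{k=1}^K\int\pi_kp_k\log\frac{q}{\pi_kp_k}.
\end{equation}
If $K=1$, the error and all the bounds below are zero. We therefore assume $K\ge2$, so that $0<\pi_k<1$.

\section{Error analysis of the entropy approximation}\label{sec:results}

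The bounds are expressed through the following quantities. Those in (i)--(iii) are taken from \citet{furuya}.

\begin{dfn}\label{def}
Let $k\ne l$.
\begin{itemize}
\item[(i)] $\alpha_{\{k,l\}}$ is the largest $\alpha\ge0$ for which the ellipsoids $\{Q_k<\alpha^2\}$ and $\{Q_l<\alpha^2\}$ are disjoint.
\item[(ii)] With the operator norm $\sigma_{k,l}\coloneqq\|\Sigma_k^{-1/2}\Sigma_l^{1/2}\|_{\rm op}$, which satisfies $\|u\|_{\Sigma_k}\le\sigma_{k,l}\|u\|_{\Sigma_l}$ for all $u$, we put
\[
\alpha_{k,l}\coloneqq\frac{\|\mu_k-\mu_l\|_{\Sigma_k}}{1+\sigma_{k,l}}.
\]
\item[(iii)] $c_{k,l}$ is the probability that a standard Gaussian vector $y\in\mathbb R^m$ satisfies both
\begin{equation}\label{eq:event}
|y|^2\ge y\cdot\Sigma_k^{\frac12}\Sigma_l^{-1}\Sigma_k^{\frac12}y
\qquad\text{and}\qquad
y\cdot\Sigma_k^{\frac12}\Sigma_l^{-1}(\mu_l-\mu_k)\ge0 .
\end{equation}
\item[(iv)] We also define
\[
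\beta_{k,l}\coloneqq\min_{x\in\mathbb R^m}\sqrt{Q_k(x)+Q_l(x)},\qquad
\rho_{k,l}\coloneqq\frac{p_l(\mu_k)}{p_k(\mu_k)}=\frac{|\Sigma_k|^{\frac12}}{|\Sigma_l|^{\frac12}}\,e^{-Q_l(\mu_k)/2}.
\]
The minimum exists because $Q_k+Q_l$ is continuous and tends to infinity with $|x|$.
\end{itemize}
\end{dfn}

\noindent{\bf Interpretation of $\beta$:}
Let $z$ be the minimizer in (iv), that is, the point where $p_kp_l$ is largest. Translating both components so that they are centered at $z$ multiplies $p_kp_l$ by the constant $\exp(\beta_{k,l}^2/2)$. At the same time, $z$ lies within distance $\beta_{k,l}$ of each mean, measured in the norm of that component. The first property links $\beta_{k,l}$ to the error, and the second links it to $\alpha_{\{k,l\}}$ and $\alpha_{k,l}$.

\subsection{General covariance case}

We first state the bounds in the form that the proof produces.

\begin{thm}\label{thm:main}
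For every Gaussian mixture $q$,
\begin{equation}\label{eq:main}
\pairs\frac{\pi_k\pi_l}{1-\pi_k}\,c_{k,l}\log\Bigl(1+\frac{1-\pi_k}{\pi_k}\rho_{k,l}\Bigr)
\le\err\le
\pairs\sqrt{\pi_k\pi_l}\,e^{-\beta_{k,l}^2/4}.
\end{equation}
Moreover, $\beta_{k,l}\ge\alpha_{\{k,l\}}$ and $\beta_{k,l}\ge\alpha_{k,l}$ for all $k\neq l$.
\end{thm}

The proof reduces \eqref{eq:error} to pairs of components. It then expands $Q_k+Q_l$ at its minimizer for the upper bound, and $Q_k-Q_l$ at $\mu_k$ for the lower bound. The details are in Appendix~\ref{app:main}, which ends with the term-by-term comparison that gives the original theorem.

\begin{cor}[{\citealp[Theorem 4.2]{furuya}}]\label{cor:original}
For every $s\in[0,1)$,
\begin{align*}
&\pairs\frac{\pi_k\pi_l}{1-\pi_k}\,c_{k,l}
\log\Biggl(1+\frac{1-\pi_k}{\pi_k}\frac{|\Sigma_k|^{\frac12}}{\max_j|\Sigma_j|^{\frac12}}
\exp\biggl(-\frac{(1+\sigma_{l,k})^2}{2}\alpha_{l,k}^2\biggr)\Biggr)\\
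&\qquad\le\err\le\frac{2}{(1-s)^{\frac m4}}\pairs\sqrt{\pi_k\pi_l}\exp\biggl(-\frac{s\alpha_{k,l}^2}{4}\biggr).
\end{align*}
The upper bound remains true when each $\alpha_{k,l}$ is replaced by $\alpha_{\{k,l\}}$.
\end{cor}

\begin{rem}\label{rem:compare}
After the reduction to pairs, the upper bounds amount to an estimate of $B_{k,l}\coloneqq\int\sqrt{p_kp_l}$. We compare our estimate with the two other ways of obtaining one.
\begin{itemize}
\item[(i)] \citet[Lemmas A.2 and A.3]{furuya} whiten one component and divide $\mathbb R^m$ into a ball and its complement. On each part they bound a fraction $s$ of one quadratic form from below, apply the Cauchy--Schwarz inequality, and integrate a Gaussian function dilated by $(1-s)^{-1/2}$. This dilation is the source of the factor $(1-s)^{-m/4}$. Identity \eqref{eq:square} shows that the entire minimum of $Q_k+Q_l$ can be taken out with no loss of decay, so none of these steps is needed.

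\item[(ii)] One could instead start from the closed formula \citep{kailath}
\begin{equation}\label{eq:closed}
B_{k,l}=\frac{|\Sigma_k|^{\frac14}|\Sigma_l|^{\frac14}}{|(\Sigma_k+\Sigma_l)/2|^{\frac12}}
\exp\Bigl(-\frac14\|\mu_k-\mu_l\|_{\Sigma_k+\Sigma_l}^2\Bigr).
\end{equation}
Its derivation also begins by completing the square, but continues with a Gaussian integral and a matrix computation of the exponent. One then needs a determinant inequality to bound the prefactor, and a comparison of the exponent with the two ratios. Our proof stops after the first of these steps. The prefactor is left as the integral of a geometric mean of two densities, which is at most one. The exponent is left as a minimum, which makes the comparison immediate.
\end{itemize}
\end{rem}

\begin{rem}\label{rem:KT}
Let $D_{k,l}\coloneqq\int p_k\log(p_k/p_l)$. In our notation, the bounds of \citet[(12) and (13)]{kolchinsky} read
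\begin{equation}\label{eq:KT}
\sum_{k=1}^K\pi_k\log\Bigl(1+\sum_{l\ne k}\frac{\pi_l}{\pi_k}e^{-D_{k,l}}\Bigr)
\le\err\le
\sum_{k=1}^K\pi_k\log\Bigl(1+\sum_{l\ne k}\frac{\pi_l}{\pi_k}B_{k,l}\Bigr).
\end{equation}
Two examples with $K=2$ show that neither side of Corollary~\ref{cor:original} is a weakening of \eqref{eq:KT}.
\begin{itemize}
\item[(i)] Let $m=1$, $\Sigma_1=1$, $\Sigma_2=9$, and $\mu_2-\mu_1=4a>0$. All the ratios $\alpha$ equal $a$, and $B_{1,2}=\sqrt{3/5}\,e^{-0.4a^2}$ by \eqref{eq:closed}. Take $\pi_1=B_{1,2}$ and let $a\to\infty$. The upper bound in \eqref{eq:KT} is at least $\pi_1\log(2-\pi_1)$, which has order $e^{-0.4a^2}$. That of Corollary~\ref{cor:original} with $s=0.9$ is $O(e^{-0.425a^2})$.
\item[(ii)] Let $m=2$, $\pi_1=\pi_2=1/2$, $\mu_1=\mu_2$, $\Sigma_1=\operatorname{diag}(t,1)$, and $\Sigma_2=\operatorname{diag}(1,t)$ with $t>1$. Then $D_{1,2}=D_{2,1}=(t+t^{-1}-2)/2$ and $c_{1,2}=c_{2,1}=\frac2\pi\arctan t^{-1/2}$. As $t\to\infty$, the lower bound in \eqref{eq:KT} decays exponentially. That of Corollary~\ref{cor:original} equals $c_{1,2}\log2$, which has order $t^{-1/2}$.
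\end{itemize}
\end{rem}

Since the dimension does not appear in the upper bound of Theorem~\ref{thm:main}, we also obtain a stronger form of \citet[Corollary 4.7]{furuya}.

\begin{cor}\label{cor:prob}
Fix the weights and a number $c>0$. Suppose that the components are random, with
\[
\frac{\Sigma_k^{-\frac12}(\mu_k-\mu_l)}{1+\sigma_{k,l}}\sim\mathcal N(0,c^2I)\qquad\text{for all }k\ne l .
\]
Then, for every $\varepsilon>0$,
\[
P\Bigl(\err\ge\varepsilon\Bigr)\le\frac{K-1}{\varepsilon}\Bigl(1+\frac{c^2}{2}\Bigr)^{-\frac m2}.
\]
\end{cor}

As in the original, this follows from Markov's inequality; see Appendix~\ref{app:prob}. For fixed $K$, the right-hand side decays exponentially in $m$ for every $c>0$. Hence the condition $c>1$ discussed in \citet[Section 6]{furuya} is not needed for convergence.

\subsection{Coincident covariance case}

When all covariance matrices are equal, \citet[Theorem 4.10]{furuya} use rotations and polar coordinates to replace $m$ by $K-1$ in the prefactor, assuming $m\ge K$. Theorem~\ref{thm:main} gives a stronger statement by substitution.

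\begin{cor}\label{cor:common}
If $\Sigma_k=\Sigma$ for all $k$, then
\[
\frac12\pairs\frac{\pi_k\pi_l}{1-\pi_k}\log\Bigl(1+\frac{1-\pi_k}{\pi_k}e^{-2\alpha_{k,l}^2}\Bigr)
\le\err\le\pairs\sqrt{\pi_k\pi_l}\,e^{-\alpha_{k,l}^2/2}.
\]
\end{cor}

The substitution is carried out in Appendix~\ref{app:common}. In this special case $D_{k,l}=2\alpha_{k,l}^2$, so the lower bound also follows from \eqref{eq:KT} and concavity, even without the factor $1/2$.

\section{Limitations and future work}

\begin{itemize}
\item The change of method concerns the two upper bounds. Our lower bound uses the same idea as the original and improves it only by replacing $\max_j|\Sigma_j|$ with $|\Sigma_l|$. It still involves the coefficients $c_{k,l}$, some of which may vanish.
\item The upper bound measures only the separation of the means. Components with equal means have $\beta_{k,l}=0$, however different their shapes are. In that situation one should keep $B_{k,l}$ in \eqref{eq:pairs}.
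\item We have not treated the derivatives of the error \citep[Theorem 4.8]{furuya}. It would be natural to apply the same recentering to the weighted overlap integrals that occur there.
\end{itemize}

\newpage
\appendix
\part*{Appendix}
\section{Proofs in Section~\ref{sec:results}}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:original}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Reduction to pairs.}
Put $t_k\coloneqq(1-\pi_k)/\pi_k$. The numbers $\pi_l/(1-\pi_k)$, $l\ne k$, sum to one, so
\[
\sum_{l\ne k}\frac{\pi_l}{1-\pi_k}\Bigl(1+t_k\frac{p_l}{p_k}\Bigr)
=\frac{q}{\pi_kp_k}
\le\prod_{l\ne k}\Bigl(1+\frac{\pi_lp_l}{\pi_kp_k}\Bigr).
\]
Take logarithms. On the left, use concavity. On the right, use $\log(1+r^2)\le r$ for $r\ge0$, which holds because the derivative $2r/(1+r^2)$ is at most one. Then \eqref{eq:error} gives
\begin{equation}\label{eq:pairs}
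\pairs\frac{\pi_k\pi_l}{1-\pi_k}\int p_k\log\Bigl(1+t_k\frac{p_l}{p_k}\Bigr)
\le\err\le
\pairs\sqrt{\pi_k\pi_l}\int\sqrt{p_kp_l}.
\end{equation}
It remains to estimate the two integrals for a fixed pair $k\ne l$.

\medskip
\noindent{\bf Upper bound.}
Let $z$ minimize the quadratic polynomial $Q_k+Q_l$, and write $\beta=\beta_{k,l}$. The Taylor expansion at $z$ has no linear term:
\begin{equation}\label{eq:square}
Q_k(x)+Q_l(x)=\beta^2+\|x-z\|_{\Sigma_k}^2+\|x-z\|_{\Sigma_l}^2 .
\end{equation}
The normalizing constant of a Gaussian density does not depend on its mean. Hence \eqref{eq:square} says that $p_kp_l=e^{-\beta^2/2}g_kg_l$, where $g_j\coloneqq\mathcal N(\,\cdot\,|\,z,\Sigma_j)$, and so
\[
\int\sqrt{p_kp_l}=e^{-\beta^2/4}\int\sqrt{g_kg_l}\le e^{-\beta^2/4}\int\frac{g_k+g_l}{2}=e^{-\beta^2/4}.
\]
Moreover, $Q_k(z)\le\beta^2$ and $Q_l(z)\le\beta^2$. For every $\alpha>\beta$, the point $z$ therefore lies in both $\{Q_k<\alpha^2\}$ and $\{Q_l<\alpha^2\}$, which shows $\alpha_{\{k,l\}}\le\beta$. We also have $\alpha_{k,l}\le\beta$, since
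\[
\|\mu_k-\mu_l\|_{\Sigma_k}\le\|z-\mu_k\|_{\Sigma_k}+\sigma_{k,l}\|z-\mu_l\|_{\Sigma_l}\le(1+\sigma_{k,l})\beta .
\]

\medskip
\noindent{\bf Lower bound.}
If $y$ is a standard Gaussian vector, then $x=\mu_k+\Sigma_k^{1/2}y$ has density $p_k$, and
\[
Q_k(x)-Q_l(x)=\Bigl(|y|^2-y\cdot\Sigma_k^{\frac12}\Sigma_l^{-1}\Sigma_k^{\frac12}y\Bigr)
+2\,y\cdot\Sigma_k^{\frac12}\Sigma_l^{-1}(\mu_l-\mu_k)-Q_l(\mu_k).
\]
On the event \eqref{eq:event}, which has probability $c_{k,l}$, the first two terms are nonnegative, so $p_l(x)/p_k(x)\ge\rho_{k,l}$. Since $\log(1+t_kp_l/p_k)\ge0$ everywhere, it follows that
\[
\int p_k\log\Bigl(1+t_k\frac{p_l}{p_k}\Bigr)\ge c_{k,l}\log(1+t_k\rho_{k,l}).
\]
Inserting the two estimates into \eqref{eq:pairs} proves \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
In the lower bound of \eqref{eq:main}, use $Q_l(\mu_k)=(1+\sigma_{l,k})^2\alpha_{l,k}^2$ and $|\Sigma_l|\le\max_j|\Sigma_j|$. In the upper bound, use $1\le2(1-s)^{-m/4}$ together with $\beta_{k,l}^2\ge s\alpha_{k,l}^2$ or $\beta_{k,l}^2\ge s\alpha_{\{k,l\}}^2$.
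\end{proof}

\subsection{Proof of Corollary~\ref{cor:prob}}\label{app:prob}

\begin{proof}
By assumption, $\alpha_{k,l}^2$ has the law of $c^2|y|^2$ for a standard Gaussian vector $y\in\mathbb R^m$. Thus $E[e^{-\alpha_{k,l}^2/4}]=(1+c^2/2)^{-m/2}$. Also,
\[
\pairs\sqrt{\pi_k\pi_l}\le\pairs\frac{\pi_k+\pi_l}{2}=K-1 .
\]
By Theorem~\ref{thm:main}, the expected error is at most $(K-1)(1+c^2/2)^{-m/2}$. Markov's inequality gives the claim.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:common}}\label{app:common}

\begin{proof}
Here $\sigma_{k,l}=1$, so $\|\mu_k-\mu_l\|_\Sigma=2\alpha_{k,l}$ and $\rho_{k,l}=e^{-2\alpha_{k,l}^2}$. The minimizer of $Q_k+Q_l$ is the midpoint $(\mu_k+\mu_l)/2$, which gives $\beta_{k,l}^2=2\alpha_{k,l}^2$. The first condition in \eqref{eq:event} always holds, and the second holds for at least one of $y$ and $-y$, so $c_{k,l}\ge1/2$. Substituting these values into \eqref{eq:main} completes the proof.
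\end{proof}

\end{document}
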